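\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Error Bound for Multilevel Particle Filters\\[2pt] in Continuous Time}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article concerns the multilevel particle filter for a diffusion observed continuously in
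independent white noise. Jasra, Yu and Heng gave a bound on its mean square error, under which
an error of $\mathcal{O}(\epsilon^2)$ costs $\mathcal{O}(\epsilon^{-3})$. We give a short,
self-contained proof of their theorem. As in their work, the coefficients and the test function
are bounded and Lipschitz, and the filter is estimated at a fixed integer time. The main step is
an elementary inequality for the difference of two self-normalized averages. It also removes
the remainder terms from the original bound. Ellipticity of the signal is not needed.
\end{abstract}

\section{Introduction}

In continuous-time non-linear filtering one seeks the conditional law of a hidden diffusion given
a noisy observation path; see \cite{bain}. A standard numerical approach is to discretize the
likelihood as in \cite{picard}, replace the signal by its Euler scheme and run a particle filter
(PF). The multilevel Monte Carlo method \cite{giles,hein} lowers the cost by spreading the
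simulation over a hierarchy of step-sizes. In the multilevel particle filter (MLPF) of
\cite{mlpf}, each difference between consecutive step-sizes is estimated by a coupled particle
filter (CPF), whose two halves share their Brownian motions and, as often as possible, their
resampling indices.

The analysis in \cite{mlpf} is for discrete-time data, with a likelihood bounded above and away
from zero. Jasra, Yu and Heng \cite[Theorem 4.1]{jyh} treated continuous-time data, where no such
bounds hold uniformly in the step-size. For bounded Lipschitz coefficients and test functions, a
uniformly elliptic signal and a fixed integer time, their bound gives a mean square error (MSE)
of $\mathcal{O}(\epsilon^2)$ at a cost of $\mathcal{O}(\epsilon^{-3})$. Their argument starts from
a martingale-plus-remainder expansion of the predictor on path space, follows the set of pairs
whose ancestries have always agreed, and uses a separate $\mathbb{L}_r$ theory for the PF. It
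occupies ten lemmata, two propositions and three corollaries, and draws on the appendix of
\cite{mlpf}. Those results are used in \cite{zakai} to approximate the Zakai equation. For
discrete-time data, central limit theorems for CPFs are in \cite{clt}, and the limitations of
maximally coupled resampling are studied in \cite{beh}. We know of no other proof of the theorem
of \cite{jyh}.

Here we derive that theorem, in a slightly stronger form, from three short lemmata. The first is
the usual Gr\"onwall estimate for two weighted Euler paths. The second compares the errors $e$
and $\tilde e$ of two self-normalized averages of $N$ independent pairs. If the weights are scaled
to have mean one, then $|e-\tilde e|$ is at most a constant times the norm of a \emph{single
centered average}, divided by the average weight. Convexity and symmetry let us replace the
average weight by the weight of one sample, after which the cross terms in the second moment
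vanish exactly. No remainder appears and no prior estimate for the PF is needed. The third lemma
is a one-step recursion for the mean truncated distance within a resampled pair. It replaces the
study of ancestries.

Several ingredients are borrowed. The telescoping of a particle error into local sampling errors
is classical \cite[Chapter 7]{delmoral}. The truncated distance appears in the bounds of
\cite{mlpf}. That article is also the source of the observation, adapted in \cite{jyh}, that
resampling separates a pair with probability of the order of the strong Euler error. The error of
a single self-normalized average is well understood \cite{agapiou,deligiannidis}, and the use of
convexity to control negative moments of an average is familiar; see e.g.\ \cite{maddison}. Our
contribution is the two-estimator inequality of Lemma \ref{lem:ratio}, which we have not found
elsewhere, and the short route to the theorem that it allows.

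Sections \ref{sec:problem} and \ref{sec:method} describe the model and the algorithm. Section
\ref{sec:theory} states the theorem and deduces it from three estimates, which are proved in the
appendix.

\section{Problem}\label{sec:problem}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $x^*$ for the transpose and
$$
\dd(x,\tilde x):=1\wedge|x-\tilde x|
$$
for the truncated distance. The supremum norm and Lipschitz constant of a function $\varphi$ are
$\|\varphi\|$ and $\|\varphi\|_{\Lip}$, and $\mu(\varphi)$ is its integral against a measure $\mu$.
For numbers or vectors $a_1,\dots,a_N$ we set $\av{a}:=N^{-1}\sum_{i=1}^Na_i$.

\subsection{Model}

Under a probability measure $\mathbb{P}$, the observation $Y_s\in\R^{d_y}$ and the signal
$X_s\in\R^{d_x}$ satisfy
$$
dY_s=h(X_s)\,ds+dB_s,\qquad dX_s=b(X_s)\,ds+\sigma(X_s)\,dW_s,\qquad Y_0=0,\quad X_0=x_*,
$$
with $B$ and $W$ independent standard Brownian motions. Our only assumption on the model is the
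following.
\begin{itemize}
\item[(\textbf{D})] The functions $h$, $b$ and $\sigma$ are bounded and Lipschitz.
\end{itemize}
This is assumption (D1) of \cite{jyh} without uniform ellipticity.

Fix an integer time $t$ and let $\mathcal{Y}_s$ be the $\sigma$-field generated by $Y$ up to time
$s$. The reference measure $\Pb$ is defined on the events up to time $t$ by
$$
\frac{d\mathbb{P}}{d\Pb}=Z_t:=\exp\Big\{\int_0^th(X_s)^*dY_s-\frac12\int_0^t|h(X_s)|^2ds\Big\}.
$$
Under $\Pb$, the processes $Y$ and $W$ are independent standard Brownian motions. The filter is
$$
\eta_t(\varphi):=\frac{\Eb[Z_t\varphi(X_t)\,|\,\mathcal{Y}_t]}{\Eb[Z_t\,|\,\mathcal{Y}_t]}.
$$
For a random variable or vector $\zeta$ we write $\|\zeta\|_r:=\Eb[|\zeta|^r]^{1/r}$.

\subsection{Discretized Model}

For $l\in\N_0$ let $\Delta_l:=2^{-l}$ and $\tau_l(s):=\Delta_l\lfloor s/\Delta_l\rfloor$. The exact
model is included as level $l=\infty$, with $\Delta_\infty:=0$ and $\tau_\infty(s):=s$. The
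\emph{weighted path of level $l$}, started from $x$ at an integer time $p$ and driven by $W$, is
the solution on $[p,t]$ of
\begin{equation}\label{eq:path}
\begin{aligned}
X^l_s&=x+\int_p^sb(X^l_{\tau_l(u)})\,du+\int_p^s\sigma(X^l_{\tau_l(u)})\,dW_u,\\
\log Z^l_s&=\int_p^sh(X^l_{\tau_l(u)})^*dY_u-\frac12\int_p^s|h(X^l_{\tau_l(u)})|^2du.
\end{aligned}
\end{equation}
For finite $l$, its values on the grid are the Euler scheme and the discretized likelihood of
\cite{jyh}. For integers $p\le n\le t$, define
$$
Q^l_{p,n}(\varphi)(x):=\Eb[Z^l_n\varphi(X^l_n)\,|\,\mathcal{Y}_t],\qquad
\eta^l_t(\varphi):=\frac{Q^l_{0,t}(\varphi)(x_*)}{Q^l_{0,t}(1)(x_*)},
$$
so that $\eta_t^\infty=\eta_t$. For finite $l$, $Q^l_{p,n}(\varphi)(x)$ is an integral over finitely
many Gaussian increments of $W$ with the data held fixed. It is therefore defined for every $x$
and every data path, and the Markov property of the Euler scheme gives
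\begin{equation}\label{eq:semigroup}
Q^l_{p,t}=Q^l_{p,p+1}Q^l_{p+1,t}\qquad(p<t).
\end{equation}

\subsection{Multilevel Estimation}

Given a finest level $L\in\N$, the MLPF runs one simulation for each term on the right of
\begin{equation}\label{eq:ml}
\eta^L_t(\varphi)=\eta^0_t(\varphi)+\sum_{l=1}^L[\eta^l_t-\eta^{l-1}_t](\varphi).
\end{equation}

\section{Methodology}\label{sec:method}

The algorithms below are those of \cite[Section 3]{jyh}. We record only the endpoint and the
weight of each simulated path, since nothing else is used. All simulation is performed with
Brownian motions and uniform variables that are independent of each other and of the model.
From now on, expectations also average over these.

\subsection{Particle Filter}\label{sec:pf}

At time $p$, the PF of level $l\in\N_0$ consists of positions $X^i_p$ and weights $Z^i_p$,
$1\le i\le N$. They define
$$
w^i_p:=\frac{Z^i_p}{\sum_{j=1}^NZ^j_p},\qquad \eta^{l,N}_p:=\sum_{i=1}^Nw^i_p\,\delta_{X^i_p}.
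$$
Initially $(X^i_0,Z^i_0)=(x_*,1)$. To pass from time $p$ to $p+1$, do the following independently
for each $i$.
\begin{enumerate}
\item Draw $\xi^i_p$ from $\eta^{l,N}_p$.
\item Start a weighted path of level $l$ from $\xi^i_p$ at time $p$, driven by a fresh Brownian
motion $W^{p,i}$. Let $(X^i_{p+1},Z^i_{p+1})$ be its value at time $p+1$.
\end{enumerate}

\subsection{Coupled Particle Filter}\label{sec:cpf}

The CPF of level $l\in\N$ carries $N$ fine particles $(X^i_p,Z^i_p)$ and $N$ coarse particles
$(\tilde X^i_p,\tilde Z^i_p)$, all equal to $(x_*,1)$ at time $0$. As above, they define
normalized weights $w^i_p$, $\tilde w^i_p$ and measures $\eta^{l,N}_p$, $\tilde\eta^{l-1,N}_p$. The
maximal coupling of the resampling indices induces the probability measure
\begin{equation}\label{eq:nu}
\nu_p:=\sum_{j=1}^N(w^j_p\wedge\tilde w^j_p)\,\delta_{(X^j_p,\tilde X^j_p)}
+\frac1{\rho_p}\sum_{j,k=1}^N(w^j_p-\tilde w^j_p)^+(\tilde w^k_p-w^k_p)^+\,\delta_{(X^j_p,\tilde X^k_p)},
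\end{equation}
where $\rho_p:=\frac12\sum_j|w^j_p-\tilde w^j_p|$. The second term has total mass $\rho_p$, and is
omitted if $\rho_p=0$. The marginals of $\nu_p$ are $\eta^{l,N}_p$ and $\tilde\eta^{l-1,N}_p$. To
pass from time $p$ to $p+1$, do the following independently for each $i$.
\begin{enumerate}
\item Draw $(\xi^i_p,\tilde\xi^i_p)$ from $\nu_p$.
\item At time $p$, start a weighted path of level $l$ from $\xi^i_p$ and one of level $l-1$ from
$\tilde\xi^i_p$, both driven by the same fresh Brownian motion $W^{p,i}$. Let
$(X^i_{p+1},Z^i_{p+1})$ and $(\tilde X^i_{p+1},\tilde Z^i_{p+1})$ be their values at time $p+1$.
\end{enumerate}
The output is
$[\eta^l_t-\eta^{l-1}_t]^N(\varphi):=\eta^{l,N}_t(\varphi)-\tilde\eta^{l-1,N}_t(\varphi)$.

\subsection{Multilevel Particle Filter}

Run a PF of level $0$ with $N_0$ particles and, for $1\le l\le L$, a CPF of level $l$ with $N_l$
pairs. The runs are independent given the data. The estimator of \eqref{eq:ml} is
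$$
\eta^{L,ML}_t(\varphi):=\eta^{0,N_0}_t(\varphi)+\sum_{l=1}^L[\eta^l_t-\eta^{l-1}_t]^{N_l}(\varphi).
$$

\section{Theoretical Results}\label{sec:theory}

\begin{theorem}\label{theo:main}
Assume (D) and let $t\in\N_0$. There is a $C<\infty$ such that, for all $L\in\N$, all
$N_0,\dots,N_L\in\N$ and all bounded Lipschitz $\varphi:\R^{d_x}\to\R$,
\begin{equation}\label{eq:main}
\Eb\big[(\eta^{L,ML}_t(\varphi)-\eta_t(\varphi))^2\big]\le C(\|\varphi\|+\|\varphi\|_{\Lip})^2
\Bigg(\sum_{l=0}^L\frac{\Delta_l^{1/2}}{N_l}
+\sum_{\substack{1\le l,q\le L\\ l\ne q}}\frac{\Delta_l^{1/4}}{N_l^{1/2}}\frac{\Delta_q^{1/4}}{N_q^{1/2}}
+\Delta_L\Bigg).
\end{equation}
\end{theorem}

\begin{proof}
The error is zero when $t=0$, so let $t\ge1$. By linearity we may assume that
$\|\varphi\|+\|\varphi\|_{\Lip}=1/2$. Split the error according to \eqref{eq:ml} and apply
Minkowski's inequality. Corollary \ref{cor:pf} bounds the error at level $0$, Proposition
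\ref{prop:cpf} the errors at levels $1,\dots,L$, and Corollary \ref{cor:bias} the bias. This gives
$$
\|\eta^{L,ML}_t(\varphi)-\eta_t(\varphi)\|_2\le
C\Big(\frac1{N_0^{1/2}}+\sum_{l=1}^L\frac{\Delta_l^{1/4}}{N_l^{1/2}}+\Delta_L^{1/2}\Big).
$$
Now use $(a_1+a_2+a_3)^2\le3(a_1^2+a_2^2+a_3^2)$ and expand the square of the middle sum.
\end{proof}

The bound in \cite[Theorem 4.1]{jyh} is obtained from \eqref{eq:main} by adding
$\Delta_l^{1/4}N_l^{-3/2}$ to each term of the first sum, and adding $\Delta_l^{1/8}N_l^{-3/4}$ and
$\Delta_q^{1/8}N_q^{-3/4}$ to the respective factors in the second. Theorem \ref{theo:main}
therefore contains that result.

\begin{rem}
The same bound holds under $\mathbb{P}$. Under $\mathbb{P}$ and given the signal, $Y$ is a Brownian
motion with a deterministic drift $a(s)$ satisfying $|a(s)|\le\|h\|$. It is thus enough to prove
\eqref{eq:main}, uniformly in such $a$, after reweighting $\Pb$ by the $\mathcal{Y}_t$-measurable
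density that gives $Y$ this drift. The reweighting leaves conditional laws given $\mathcal{Y}_t$
unchanged, and $Y$ keeps independent increments. The only other use of the law of $Y$ is in Lemma
\ref{lem:paths}. There $\log Z^l_s$ acquires the term $\int_p^sh(X^l_{\tau_l(u)})^*a(u)\,du$, whose
integrand is bounded and Lipschitz in the state uniformly in $a$, so the same proof applies.
\end{rem}

\begin{rem}
Section A.2 of the arXiv version of \cite{jyh} bounds the weight over a unit interval by a
function of the data alone, namely
$\overline C\exp\{\sum_y(\overline Cy^+-\underline Cy^-)\}$. Here $\underline C<\overline C$, and $y$
runs over the $d_y\Delta_l^{-1}$ scalar increments of $Y$. The moments of this envelope are stated
to be bounded in $l$. However, its exponent has mean
$d_y(\overline C-\underline C)(2\pi\Delta_l)^{-1/2}$, so by Jensen's inequality they diverge as
$l\to\infty$. Our estimates use only the moments of individual weights, and they show that the
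theorem of \cite{jyh} is unaffected.
\end{rem}

The cost follows with the allocation of \cite{jyh}. For $\epsilon\in(0,1)$, take the smallest $L$
with $\Delta_L\le\epsilon^2$ and set $N_l=\lceil\epsilon^{-2}\Delta_L^{-1/4}\Delta_l^{3/4}\rceil$.
Then
$$
\sum_{l=0}^L\frac{\Delta_l^{1/4}}{N_l^{1/2}}\le\epsilon\sum_{l=0}^L\Big(\frac{\Delta_L}{\Delta_l}\Big)^{1/8}
=\mathcal{O}(\epsilon),\qquad
\sum_{l=0}^L\frac{N_l}{\Delta_l}=\mathcal{O}\big(\epsilon^{-2}\Delta_L^{-1/2}+\Delta_L^{-1}\big)
=\mathcal{O}(\epsilon^{-3}).
$$
Hence the MSE is $\mathcal{O}(\epsilon^2)$ at a cost of $\mathcal{O}(\epsilon^{-3})$ Euler steps. As
in \cite{jyh}, the constants depend on $t$.

\appendix

\section{Proofs}

\subsection{Objective and Structure}

We prove the three estimates used for Theorem \ref{theo:main}. Section \ref{app:nlf} compares two
weighted paths and bounds the bias. Section \ref{app:cpf} treats the CPF, and Section
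\ref{app:pf} obtains the bound for the PF from the same argument. Each result uses only those
before it.

Throughout, (D) holds, $t\ge1$ and $\|\varphi\|+\|\varphi\|_{\Lip}\le1/2$. Constants $C$ may change
at each occurrence. They depend only on $t$, the dimensions, the bounds and Lipschitz constants in
(D), and the order of the moment in question.

We use two textbook facts from stochastic calculus. First, the stochastic exponential of a
Brownian integral with bounded integrand has mean one (Novikov). Second, for $r\ge2$, a bounded
progressively measurable $H$ and $0\le s\le s'\le t$,
\begin{equation}\label{eq:bdg}
\Big\|\int_s^{s'}H_u\,dW_u\Big\|_r^2\le C\int_s^{s'}\|H_u\|_r^2\,du,
\end{equation}
by the Burkholder--Davis--Gundy and Minkowski inequalities. The same bound holds with $dY_u$ or
$du$ in place of $dW_u$.

\subsection{Results for the Non-Linear Filter}\label{app:nlf}

Let $(X,Z)$ and $(\tilde X,\tilde Z)$ be weighted paths of levels $l,m\in\N_0\cup\{\infty\}$,
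started at time $p$ from $x$ and $\tilde x$ and driven by the same $W$. We define their
\emph{discrepancy} at an integer time $n\in[p,t]$ as
$$
R:=Z_n\,\dd(X_n,\tilde X_n)+|Z_n-\tilde Z_n|.
$$
Both $\psi=\varphi$ and $\psi=1$ satisfy $|\psi|\le1$ and
$|\psi(y)-\psi(\tilde y)|\le\dd(y,\tilde y)$. Hence
\begin{equation}\label{eq:test}
|Z_n\psi(X_n)-\tilde Z_n\psi(\tilde X_n)|\le R\qquad\text{for }\psi\in\{\varphi,1\}.
\end{equation}

\begin{lem}\label{lem:paths}
For each $r\ge2$ there is a $C<\infty$ such that, for all $l,m,p,n,x,\tilde x$ as above,
$$
\|Z_n\|_r+\|1/Z_n\|_r\le C,\qquad
\|R\|_r\le C\big(\dd(x,\tilde x)+\Delta_l^{1/2}+\Delta_m^{1/2}\big).
$$
\end{lem}

\begin{proof}
For real $q$, $Z_n^q$ is the stochastic exponential of $q\int h(X_{\tau_l(u)})^*dY_u$ multiplied by
the bounded factor $\exp\{\frac12(q^2-q)\int_p^n|h(X_{\tau_l(u)})|^2du\}$. This proves the first
bound, which applies equally to $\tilde Z_n$.

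Since $R\le2Z_n+\tilde Z_n$, the second bound follows when $|x-\tilde x|\ge1$. Otherwise put
$\kappa:=|x-\tilde x|+\Delta_l^{1/2}+\Delta_m^{1/2}$ and
$$
v(s):=\|X_s-\tilde X_s\|_{2r}+\|\log Z_s-\log\tilde Z_s\|_{2r}.
$$
As the coefficients are bounded, \eqref{eq:bdg} shows that $v$ is bounded and that
$\|X_s-X_{\tau_l(s)}\|_{2r}\le C\Delta_l^{1/2}$, and similarly for $\tilde X$. Therefore
$\|X_{\tau_l(s)}-\tilde X_{\tau_m(s)}\|_{2r}\le v(s)+C\kappa$. The functions $b$, $\sigma$, $h$ and
$|h|^2$ are Lipschitz, so subtracting the two copies of \eqref{eq:path} and using \eqref{eq:bdg}
gives
$$
v(s)^2\le C\kappa^2+C\int_p^sv(u)^2du.
$$
By Gr\"onwall's inequality, $v(n)\le C\kappa$. Finally,
$|Z_n-\tilde Z_n|\le(Z_n+\tilde Z_n)|\log Z_n-\log\tilde Z_n|$, so Cauchy--Schwarz yields
$\|R\|_r\le\|Z_n+\tilde Z_n\|_{2r}\,v(n)\le C\kappa$.
\end{proof}

\begin{cor}\label{cor:bias}
For all $l\in\N_0$, $\|\eta^l_t(\varphi)-\eta_t(\varphi)\|_2\le C\Delta_l^{1/2}$.
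\end{cor}

\begin{proof}
Take $m=\infty$, $p=0$, $n=t$ and $x=\tilde x=x_*$. We use the identity
\begin{equation}\label{eq:quotient}
\frac fg-\frac{\tilde f}{\tilde g}=\frac1g\Big((f-\tilde f)-\frac{\tilde f}{\tilde g}\,(g-\tilde g)\Big).
\end{equation}
Together with \eqref{eq:test}, the bound $|\eta_t(\varphi)|\le1$ and Jensen's inequality, it gives
$$
|\eta^l_t(\varphi)-\eta_t(\varphi)|\le\frac{2\,\Eb[R\,|\,\mathcal{Y}_t]}{\Eb[Z_t\,|\,\mathcal{Y}_t]}
\le2\,\Eb[R\,|\,\mathcal{Y}_t]\,\Eb[1/Z_t\,|\,\mathcal{Y}_t].
$$
The $\mathbb{L}_2$ norm of the right side is at most $2\|R\|_4\|1/Z_t\|_4\le C\Delta_l^{1/2}$.
\end{proof}

\subsection{Results for the Coupled Particle Filter}\label{app:cpf}

The next lemma supplies all of the dependence on $N$. It is a statement about independent samples
on an arbitrary probability space, with expectation $\mathsf{E}$. For $g>0$ define
$$
\Theta(F,G,f,g):=\Big(\frac Fg-\frac{fG}{g^2},\ \frac Gg\Big)\in\R^2.
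$$

\begin{lem}\label{lem:ratio}
Let $(F_i,G_i,\tilde F_i,\tilde G_i)$, $1\le i\le N$, be i.i.d.\ vectors with mean
$(f,g,\tilde f,\tilde g)$. Suppose that $|F_i|\le G_i$ and $|\tilde F_i|\le\tilde G_i$, and that
$G_i,\tilde G_i$ take values in a compact subset of $(0,\infty)$. Put
$$
e:=\frac{\av F}{\av G}-\frac fg,\qquad
\tilde e:=\frac{\av{\tilde F}}{\av{\tilde G}}-\frac{\tilde f}{\tilde g},\qquad
D_i:=\Theta(F_i,G_i,f,g)-\Theta(\tilde F_i,\tilde G_i,\tilde f,\tilde g).
$$
Then
$$
\mathsf{E}[(e-\tilde e)^2]\le\frac5{N^2}\sum_{i=1}^N\mathsf{E}\Big[|D_i|^2\frac{g^2}{G_1^2}\Big].
$$
\end{lem}

\begin{proof}
The compactness assumption serves only to make every variable below integrable. Write
$(U_i,V_i):=\Theta(F_i,G_i,f,g)$, and define $(\tilde U_i,\tilde V_i)$ likewise. Both vectors have
mean $(0,1)$, so $D_i$ is centered. Moreover $e=\av U/\av V$,
$\tilde e=\av{\tilde U}/\av{\tilde V}$ and $|\tilde e|\le2$. By \eqref{eq:quotient},
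Cauchy--Schwarz in $\R^2$ and the convexity of $v\mapsto v^{-2}$,
$$
(e-\tilde e)^2=\frac{\big(\av{U-\tilde U}-\tilde e\,\av{V-\tilde V}\big)^2}{\av V^2}
\le\frac{5\,|\av D|^2}{\av V^2}\le\frac5N\sum_{j=1}^N\frac{|\av D|^2}{V_j^2}.
$$
By symmetry the $N$ summands have the same expectation, so
$$
\mathsf{E}[(e-\tilde e)^2]\le5\,\mathsf{E}\Big[\frac{|\av D|^2}{V_1^2}\Big]
=\frac5{N^2}\sum_{i,k=1}^N\mathsf{E}\Big[\frac{D_i^*D_k}{V_1^2}\Big].
$$
If $i\ne k$, one of the two indices, say $k$, differs from $1$. Then $D_k$ is centered and
independent of $(D_i,V_1)$, and the term vanishes. Only the terms with $i=k$ remain.
\end{proof}

\subsubsection{The Distance Within a Pair}

Consider the CPF of level $l\in\N$ with $N$ pairs, and let $0\le p<t$. Let $\mathcal{F}_p$ be
generated by $\mathcal{Y}_p$ and the positions and weights at times $0,\dots,p$. Let
$\mathcal{G}_p$ be generated by $\mathcal{F}_p$ and the resampled pairs
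$(\xi^i_p,\tilde\xi^i_p)$, $1\le i\le N$. We write
$\|\zeta\|_{r,p}:=\Eb[|\zeta|^r\,|\,\mathcal{G}_p]^{1/r}$. The measure $\nu_p$ is
$\mathcal{F}_p$-measurable, and the construction in Section \ref{sec:cpf} has two consequences.
\begin{itemize}
\item[(a)] Given $\mathcal{F}_p\vee\mathcal{Y}_t$, the triples $(\xi^i_p,\tilde\xi^i_p,W^{p,i})$ are
i.i.d., and their law is the product of $\nu_p$ and Wiener measure. In particular,
$\Eb[\dd(\xi^i_p,\tilde\xi^i_p)]=\Eb[\nu_p(\dd)]$.
\item[(b)] The processes $W^{p,i}$ and $(Y_s-Y_p)_{s\ge p}$ are independent of each other and of
$\mathcal{G}_p$. Hence Lemma \ref{lem:paths} holds with $\|\cdot\|_{r,p}$ in place of $\|\cdot\|_r$,
and with the same non-random constants, for paths driven by $W^{p,i}$ and started at time $p$ from
$\mathcal{G}_p$-measurable points.
\end{itemize}
We apply (b) with $m=l-1$, in which case $\Delta_m=2\Delta_l$.

\begin{lem}\label{lem:distance}
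For all $l,N\in\N$ and $0\le p\le t$, $\Eb[\nu_p(\dd)]\le C\Delta_l^{1/2}$.
\end{lem}

\begin{proof}
Let $p<t$, and drop the subscript $p+1$ from the positions and weights. By \eqref{eq:quotient},
$$
|w^i-\tilde w^i|\le\frac{|Z^i-\tilde Z^i|+\tilde w^i\sum_j|Z^j-\tilde Z^j|}{\sum_jZ^j}.
$$
Summing over $i$ gives $\rho_{p+1}\le\av{|Z-\tilde Z|}/\av Z$. Let $R^i$ be the discrepancy at time
$p+1$ of the paths started from $(\xi^i_p,\tilde\xi^i_p)$. Since $\dd\le1$, \eqref{eq:nu} gives
$$
\nu_{p+1}(\dd)\le\sum_{i=1}^Nw^i\,\dd(X^i,\tilde X^i)+\rho_{p+1}
\le\frac{\av R}{\av Z}\le\frac1{N^2}\sum_{i,j=1}^N\frac{R^i}{Z^j},
$$
where the last step is the convexity of $z\mapsto1/z$. By (b),
$$
\Eb[R^i/Z^j\,|\,\mathcal{G}_p]\le\|R^i\|_{2,p}\,\|1/Z^j\|_{2,p}
\le C\big(\dd(\xi^i_p,\tilde\xi^i_p)+\Delta_l^{1/2}\big).
$$
Taking expectations and using (a), we obtain
$\Eb[\nu_{p+1}(\dd)]\le C(\Eb[\nu_p(\dd)]+\Delta_l^{1/2})$. Since $\nu_0(\dd)=0$, the claim follows
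by induction.
\end{proof}

\subsubsection{The Rate for the Coupled Particle Filter}

\begin{prop}\label{prop:cpf}
For all $l,N\in\N$,
$$
\big\|[\eta^l_t-\eta^{l-1}_t]^N(\varphi)-[\eta^l_t-\eta^{l-1}_t](\varphi)\big\|_2
\le\frac{C\Delta_l^{1/4}}{N^{1/2}}.
$$
\end{prop}

\begin{proof}
\emph{Step 1: reduction to one sampling step.} The ratio
$$
\Psi_p:=\frac{\eta^{l,N}_p(Q^l_{p,t}(\varphi))}{\eta^{l,N}_p(Q^l_{p,t}(1))}
$$
equals $\eta^l_t(\varphi)$ for $p=0$ and $\eta^{l,N}_t(\varphi)$ for $p=t$. Put
$e_p:=\Psi_{p+1}-\Psi_p$. Here and below, a tilde denotes the same quantity formed from the coarse
particles and $Q^{l-1}$. The error in the statement is $\sum_{p=0}^{t-1}(e_p-\tilde e_p)$, so it
suffices to show that $\Eb[(e_p-\tilde e_p)^2]\le C\Delta_l^{1/2}/N$ for each $p<t$.

Fix $p$ and set
\begin{align*}
F_i&:=Z^i_{p+1}\,Q^l_{p+1,t}(\varphi)(X^i_{p+1}),& f&:=\eta^{l,N}_p(Q^l_{p,t}(\varphi)),\\
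G_i&:=Z^i_{p+1}\,Q^l_{p+1,t}(1)(X^i_{p+1}),& g&:=\eta^{l,N}_p(Q^l_{p,t}(1)).
\end{align*}
Then $e_p=\av F/\av G-f/g$ and $|F_i|\le G_i$, and likewise with tildes. By (a) and
\eqref{eq:semigroup}, given $\mathcal{F}_p\vee\mathcal{Y}_t$ the vectors
$(F_i,G_i,\tilde F_i,\tilde G_i)$ are i.i.d.\ with mean $(f,g,\tilde f,\tilde g)$. For a fixed level
and data path, each log-weight is a finite sum of bounded terms, so $G_i$ and $\tilde G_i$ lie in
a compact subset of $(0,\infty)$. Applying Lemma \ref{lem:ratio} conditionally and then taking
expectations,
\begin{equation}\label{eq:local}
\Eb[(e_p-\tilde e_p)^2]\le\frac5{N^2}\sum_{i=1}^N\Eb\Big[|D_i|^2\frac{g^2}{G_1^2}\Big].
\end{equation}

\emph{Step 2: a pointwise bound.} Let
\begin{align*}
K_i&:=G_i+\tilde G_i+g+\tilde g+1/g+1/\tilde g+1/G_1,\\
S_i&:=|F_i-\tilde F_i|+|G_i-\tilde G_i|+|f-\tilde f|+|g-\tilde g|,
\end{align*}
and note that $K_i\ge g+1/g\ge2$. The two points at which $\Theta$ is evaluated in $D_i$ lie in the
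convex set $[-K_i,K_i]^3\times[1/K_i,\infty)$. On this set every first partial derivative of each
component of $\Theta$ is bounded by $3K_i^5$. Hence $|D_i|\le CK_i^5S_i$. Since $g/G_1\le K_i^2$,
\eqref{eq:local} gives
\begin{equation}\label{eq:KS}
\Eb[(e_p-\tilde e_p)^2]\le\frac C{N^2}\sum_{i=1}^N\Eb[K_i^{14}S_i^2].
\end{equation}

\emph{Step 3: conditional moments.} We claim that, for each $r\ge2$,
\begin{equation}\label{eq:moments}
\|K_i\|_{r,p}\le C,\qquad\|S_i\|_{r,p}\le C\kappa_i,\qquad\text{where }
\kappa_i:=\dd(\xi^i_p,\tilde\xi^i_p)+\nu_p(\dd)+\Delta_l^{1/2}.
\end{equation}
Extend $W^{p,i}$ from $[p,p+1]$ to $[p,t]$ by independent Brownian increments. Let it drive weighted
paths of levels $l$ and $l-1$, started at time $p$ from $\mathcal{G}_p$-measurable points
$(x,\tilde x)$, and set
$$
\Gamma(x,\tilde x):=\big(Z_t\varphi(X_t),\ Z_t,\ \tilde Z_t\varphi(\tilde X_t),\ \tilde Z_t\big).
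$$
By (b), the variables $Z_t^{\pm1}$ and $\tilde Z_t^{\pm1}$ have $\|\cdot\|_{r,p}$ norm at most $C$.
By (b) and \eqref{eq:test},
$$
\|Z_t\varphi(X_t)-\tilde Z_t\varphi(\tilde X_t)\|_{r,p}+\|Z_t-\tilde Z_t\|_{r,p}
\le C\big(\dd(x,\tilde x)+\Delta_l^{1/2}\big).
$$
The two vectors in Step 1 are averages of $\Gamma$:
\begin{align*}
(F_i,G_i,\tilde F_i,\tilde G_i)&=
\Eb\big[\Gamma(\xi^i_p,\tilde\xi^i_p)\,\big|\,\mathcal{G}_p\vee\mathcal{F}_{p+1}\vee\mathcal{Y}_t\big],\\
(f,g,\tilde f,\tilde g)&=
\int\Eb\big[\Gamma(x,\tilde x)\,\big|\,\mathcal{G}_p\vee\mathcal{Y}_t\big]\,\nu_p(dx,d\tilde x).
\end{align*}
These conditional expectations are contractions for $\|\cdot\|_{r,p}$. The integral is a finite
convex combination with $\mathcal{G}_p$-measurable atoms and coefficients, so Minkowski's inequality
applies to it. Lastly, the reciprocal of an average of positive quantities is at most the average
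of their reciprocals. The bounds for $\Gamma$ therefore give \eqref{eq:moments}.

\emph{Step 4: conclusion.} By conditional Cauchy--Schwarz, \eqref{eq:moments} and $\kappa_i\le3$,
$$
\Eb[K_i^{14}S_i^2\,|\,\mathcal{G}_p]\le\|K_i\|_{28,p}^{14}\,\|S_i\|_{4,p}^2\le C\kappa_i^2\le C\kappa_i.
$$
By (a) and Lemma \ref{lem:distance},
$\Eb[\kappa_i]=2\,\Eb[\nu_p(\dd)]+\Delta_l^{1/2}\le C\Delta_l^{1/2}$. Inserting this in
\eqref{eq:KS} gives $\Eb[(e_p-\tilde e_p)^2]\le C\Delta_l^{1/2}/N$, as required.
\end{proof}

\subsection{Results for the Particle Filter}\label{app:pf}

\begin{cor}\label{cor:pf}
For all $l\in\N_0$ and $N\in\N$, the PF of Section \ref{sec:pf} satisfies
$\|\eta^{l,N}_t(\varphi)-\eta^l_t(\varphi)\|_2\le CN^{-1/2}$.
\end{cor}

\begin{proof}
Facts (a) and (b) hold for the PF, with single particles in place of pairs and $\eta^{l,N}_p$ in
place of $\nu_p$. Follow Steps 1 and 2 above with $\tilde F_i:=0$ and $\tilde G_i:=1$, so that
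$\tilde e_p=0$ and $S_i\le2K_i$. The bound on $K_i$ in Step 3 uses only the moments of the weights
and their reciprocals, so it still holds. Thus \eqref{eq:KS} gives $\Eb[e_p^2]\le C/N$. The result
follows because $\eta^{l,N}_t(\varphi)-\eta^l_t(\varphi)=\sum_{p=0}^{t-1}e_p$.
\end{proof}

\end{document}
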